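\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf Limits of the dimension reduction for extreme types\\ of directed dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuchs and Limbach showed that five extreme types of dependence of a response $Y$ on a predictor vector $\XX$ can be recognized from the Markov product $(Y,Y')$, where $Y'$ is a conditionally independent copy of $Y$ given $\XX$. We ask how much further this reduction can go when the laws of $\XX$ and of $Y$ are known. For four of the types, one moment of $(Y,Y')$ is enough. For the fifth, stochastic comparability, we prove lower bounds that hold for every atomless predictor. If $Y$ takes $N\ge2$ values and $r=\lfloor N/2\rfloor$, then exactly $r^2-r+1$ moments are needed. This number does not drop if expectations of arbitrary continuous functionals of the conditional distribution are allowed. If $Y$ has a continuous cdf, then the individual laws of finitely many real, piecewise $C^1$ statistics of the ranks never suffice, for any finite number of conditional copies. Smoothness is essential here, since five Lipschitz statistics suffice by Kolmogorov's superposition theorem.
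\end{abstract}

\section{Introduction}

Measures of directed dependence are interpreted through the situations in which they attain their extreme values. For a non-degenerate response $Y$ and a non-degenerate predictor vector $\XX=(X_1,\dots,X_p)$, three measures with values in $[0,1]$ give rise to five such situations. We write $\mu$ and $F$ for the law and the cdf of $Y$, $K_\xx:=\PP^{Y|\XX=\xx}$ for the conditional distributions, and $\XX^\ast$ for an independent copy of $\XX$.
\begin{enumerate}
\item The coefficient $\xi$ of Azadkia and Chatterjee \cite{AC} vanishes exactly under \emph{independence}. It equals $1$ exactly under \emph{perfect dependence}, i.e.\ when $Y$ is almost surely a function of $\XX$.

\item For $Y\in L^2$, Pearson's correlation ratio $R^2$ vanishes exactly under \emph{zero-explainability}, i.e.\ when $\E(Y|\XX)$ is almost surely constant.

\item The coefficient of separation of Fuchs, Limbach and Langthaler \cite{FLL} is
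\begin{align}\label{Lambda}
 \Lambda(Y|\XX):=\frac{\E\big(\omega(K_\XX,K_{\XX^\ast})^2\big)}{1-\PP(\XX=\XX^\ast)},
 \qquad
 \omega(\alpha,\beta):=\iint\sgn(t-s)\de\alpha(s)\de\beta(t).
\end{align}
Here $\omega$ is an alternating bilinear form on finite signed measures. For two distributions, $(1+\omega)/2$ is their Wilcoxon--Mann--Whitney relative effect. The value $\Lambda=0$ means \emph{stochastic comparability}: $\omega(K_\XX,K_{\XX^\ast})=0$ almost surely. The value $\Lambda=1$ means \emph{complete separation}: $|\omega(K_\XX,K_{\XX^\ast})|=1$ almost surely on $\{\XX\ne\XX^\ast\}$.
\end{enumerate}
Let $Y$ and $Y'$ be conditionally independent given $\XX$, each with conditional law $K_\XX$. The pair $(Y,Y')$ is the \emph{Markov product}. Building on \cite{Fuchs}, Fuchs and Limbach \cite{FL} expressed all five concepts through this pair, which reduces the dimension from $p+1$ to $2$. Later work points to dimension $1$. For continuous $F$, Limbach \cite{Limbach} reads independence and perfect dependence off the law of $|F(Y)-F(Y')|$. The first two moments of this statistic give $\xi$ and the rank version of $R^2$, which are compared by Ansari and Rockel \cite{AR}. This paper asks whether all five concepts survive such a further reduction.

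Throughout, $\PP^\XX$ and $\mu$ are fixed, and a \emph{model} is a law of $(\XX,Y)$ with these marginals. A quantity \emph{decides} a concept if it never takes the same value on a model that has the property and on a model that lacks it. We consider finite families of three kinds of quantities, all of which may depend on the marginals:
\begin{enumerate}
\item \emph{Moments} $\E\,h(Y,Y')$ with $h$ real. These are the natural targets of averages over nearest neighbor pairs as in \cite{AC}.
\item \emph{Mean functionals} $\E\,\Phi(K_\XX)$, with $\Phi$ a bounded real Borel function of a distribution. Taking $\Phi(\nu)=\int h\de\nu^{\otimes k}$ gives all bounded moments of $k$ conditionally independent copies $Y^{(1)},\dots,Y^{(k)}$. Expected bounded distances between $K_\XX$ and $\mu$ are further examples.
\item The entire \emph{laws} of real statistics $h(F(Y^{(1)}),\dots,F(Y^{(k)}))$.
\end{enumerate}
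Table \ref{Overview} collects the results. Stochastic comparability turns out to be the only obstacle to a further reduction. For a response with $N$ values, it requires asymptotically one half of the $N(N-1)/2$ free parameters of the Markov product. For a continuous response, it makes the dimension $2$ of \cite{FL} optimal among smooth reductions. We know of no earlier lower bound for deciding these concepts. The closest results are those of Vitushkin and Henkin \cite{VH} on linear superpositions, which we discuss in Section \ref{Sec:Scalar}.

\begin{table}[h]
\centering
\caption{What is needed to decide each concept. The lower bounds assume that $\XX$ has no atoms.}\label{Overview}
\smallskip
\begin{tabular}{|p{5.6cm}|p{7cm}|p{3.1cm}|}
\hline
Concept & Reduction & Reference\\
\hline\hline
Independence, zero-explainability, perfect dependence, complete separation & One moment each suffices & Section \ref{Sec:One}\\
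\hline
Stochastic comparability, $Y$ with $N$ values, $r=\lfloor N/2\rfloor$ & The minimal number of moments, and of continuous mean functionals, is $r^2-r+1$ & Theorems \ref{Thm:Upper}, \ref{Thm:Lower}\\
\hline
Stochastic comparability, $F$ continuous & Any $m$ mean functionals confuse a model with $\Lambda=0$ and one with $\Lambda\ge1/(256m)$ & Theorem \ref{Thm:Gap}\\
\cline{2-3}
 & The individual laws of finitely many piecewise $C^1$ statistics never suffice, for any $k$ & Theorem \ref{Thm:Smooth}\\
\cline{2-3}
 & The laws of five Lipschitz statistics suffice & Corollary \ref{Cor:Lip}\\
\hline
\end{tabular}
\end{table}

If $\XX$ has no atoms, then every Borel law on a Polish space is the law of a function of $\XX$. In that case we specify a model by prescribing the law of the random distribution $K_\XX$, subject only to $\E K_\XX=\mu$, and the denominator in \eqref{Lambda} equals $1$. We call a model \emph{comparable} if $\Lambda=0$, and we write $\lambda$ for Lebesgue measure.

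\section{Dependence concepts decided by a single moment}\label{Sec:One}

Three of the concepts are covered by \cite{FL}. Independence is decided by $\xi$, which is an affine function of the moment $\E\,F(\max\{Y,Y'\})$. For $Y\in L^2$, zero-explainability is equivalent to $\E(YY')=(\E Y)^2$. Perfect dependence is equivalent to $\PP(Y=Y')=1$.

Complete separation is described in \cite[Theorem 3.2]{FL} by an ordinal sum structure. The following elementary result replaces that structure by one equation. With $Z,Z'$ uniform on $(0,1)$ and independent of each other and of all else, put
\[
 U:=F(Y-)+Z\,\mu(\{Y\}),\qquad U':=F(Y'-)+Z'\,\mu(\{Y'\}).
\]
Both variables are uniform on $(0,1)$. Integrating out $Z$ and $Z'$ shows that $\E|U-U'|$ is a moment of $(Y,Y')$.

\begin{theorem}[Deciding complete separation]\label{Thm:CS}
Every model satisfies $3\,\E|U-U'|\ge\PP(\XX=\XX^\ast)$, with equality if and only if $Y$ is completely separated relative to $\XX$.
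\end{theorem}

\begin{proof}
Let $(\XX^\ast,U_\ast,U_\ast')$ be an independent copy of $(\XX,U,U')$, and let $A$ be the event that $U_\ast$ lies strictly between $U$ and $U'$. Then $\E|U-U'|=\PP(A)$. Given that $\XX$ and $\XX^\ast$ equal the same atom, $U,U',U_\ast$ are i.i.d.\ with a continuous law. Hence
\[
 3\,\E|U-U'|=\PP(\XX=\XX^\ast)+3\,\PP(A,\ \XX\ne\XX^\ast).
\]
The relative effect of $K_\XX$ and $K_{\XX^\ast}$ equals $\Psi:=\PP(U<U_\ast\,|\,\XX,\XX^\ast)$ almost surely. Where $\Psi\in\{0,1\}$, the event $A$ has conditional probability $0$. So complete separation gives equality.

Conversely, the event $\{U<U_\ast,\ U_\ast'<U'\}$ has conditional probability $\Psi(1-\Psi)$. On it, almost surely, either $U<U_\ast<U'$ or $U_\ast'<U'<U_\ast$. If $\PP(A,\ \XX\ne\XX^\ast)=0$, then by symmetry both alternatives are null on $\{\XX\neq\XX^\ast\}$. Thus $\Psi\in\{0,1\}$ there.
\end{proof}

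\section{Moments deciding stochastic comparability}\label{Sec:Moments}

We first suppose that $\mu$ has exactly $N\ge2$ support points and set
\[
 n:=\lfloor N/2\rfloor-1=r-1,\qquad\text{so that}\quad n^2+n+1=r^2-r+1.
\]
The signed measures on the support form the space $\R^N$, on which $\omega$ has the matrix $(\sgn(j-i))_{i,j}$. Subtracting consecutive rows shows that a vector $x$ in its kernel satisfies $x_{i+1}=-x_i$. The first row then shows that the kernel is trivial for even $N$ and one-dimensional for odd $N$. Thus $\omega$ has rank $2n+2$, and $\mu$ is not in its kernel. By the normal form of alternating forms, there are vectors $e_0=\mu,f_0,e_1,f_1,\dots,e_n,f_n$ with
\begin{align}\label{Basis}
 \omega(e_i,f_j)=\one_{\{i=j\}},\qquad\omega(e_i,e_j)=\omega(f_i,f_j)=0.
\end{align}
Together with a kernel vector if $N$ is odd, they form a basis. Let $a_i$ and $b_i$ be the coordinates along $e_i$ and $f_i$, and put $z:=(a_j+\mathrm{i}b_j)_{j=1}^n$. Then $b_0=\omega(\mu,\cdot)$ and
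\begin{align}\label{Normal}
 \omega(\alpha,\beta)=a_0(\alpha)b_0(\beta)-b_0(\alpha)a_0(\beta)+\im\big(z(\alpha)^{\mathsf H}z(\beta)\big),
\end{align}
where $\mathsf H$ denotes the conjugate transpose. Evaluating $b_0$ and $z$ at point masses turns them into functions of $y$. Define
\[
 T:=\E\big(b_0(Y)b_0(Y')+\re\,z(Y)^{\mathsf H}z(Y')\big),\qquad
 \Sigma:=\E\big(z(Y)z(Y')^{\mathsf T}\big).
\]
The matrix $\Sigma$ is complex symmetric, so $(T,\Sigma)$ consists of $n^2+n+1$ real moments. We write $\|\Sigma\|_1$ for the sum of its singular values, which is $0$ if $n=0$.

Theorem \ref{Thm:Upper} shows that these moments decide stochastic comparability. The underlying comparison of a covariance with a pseudo-covariance is familiar from the theory of improper complex random vectors \cite{SS}.

\begin{theorem}[Deciding stochastic comparability]\label{Thm:Upper}
Suppose that $Y$ takes $N\ge2$ values. Then every model satisfies $T\ge\|\Sigma\|_1$, with equality if and only if $Y$ is stochastically comparable relative to $\XX$.
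\end{theorem}

\begin{proof}
Put $\zeta:=z(K_\XX)$. Conditional independence gives $T=\E\,b_0(K_\XX)^2+\E|\zeta|^2$ and $\Sigma=\E(\zeta\zeta^{\mathsf T})$. For every unitary matrix $Q$ we therefore have
\[
 T-\re\operatorname{tr}(Q\Sigma Q^{\mathsf T})=\E\,b_0(K_\XX)^2+2\,\E|\im Q\zeta|^2.
\]
The real part of the trace is at most $\|\Sigma\|_1$. This value is attained, because by Takagi's factorization \cite[Section 4.4]{HJ} some unitary $Q$ makes $Q\Sigma Q^{\mathsf T}$ diagonal with nonnegative entries. Hence $T\ge\|\Sigma\|_1$, with equality if and only if
\begin{align}\label{Real}
 b_0(K_\XX)=0\ \text{ and }\ Q\zeta\in\R^n\ \text{ almost surely, for some fixed unitary }Q.
\end{align}
By \eqref{Normal}, condition \eqref{Real} implies comparability.

Conversely, let $\omega(K_\XX,K_{\XX^\ast})=0$ almost surely. Integrating over $\XX^\ast$ gives $b_0(K_\XX)=0$ almost surely. By \eqref{Normal} and continuity, $\im(x^{\mathsf H}y)=0$ for all $x,y$ in the support of $\zeta$, and hence for all $x,y$ in its real span. A basis of this span that is orthonormal for $\re(x^{\mathsf H}y)$ is therefore orthonormal in $\mathbb C^n$. A unitary matrix mapping it to standard unit vectors satisfies \eqref{Real}.
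\end{proof}

The next theorem shows that the number $n^2+n+1$ cannot be lowered. This remains true if more conditional copies are used, or any other continuous functionals of the conditional distribution. The proof counts dimensions through an injective map on positive combinations, a device known from the theory of $k$-regular embeddings \cite{BRS}.

\begin{theorem}[The minimal number of moments]\label{Thm:Lower}
Suppose that $Y$ takes $N\ge2$ values and that $\XX$ has no atoms. Let $\Phi$ be a continuous map from the simplex of distributions on these values to $\R^m$. If $\E\,\Phi(K_\XX)$ decides stochastic comparability, then $m\ge n^2+n+1$.
\end{theorem}

\begin{proof}
The independent model is comparable and a perfectly dependent one is not, so $m\ge1$. We may thus assume $n\ge1$.

For $i\ge1$, subtract multiples of $\mu$ from $e_i$ and $f_i$ so that they have total mass $0$. This preserves the relations \eqref{Basis} among these vectors and $\mu$. On their span $V$ the form $\omega$ is non-degenerate, and
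\[
 \omega(\mu+g,\mu+g')=\omega(g,g')\qquad\text{for }g,g'\in V.
\]
Call a subspace of $V$ \emph{isotropic} if $\omega$ vanishes on it. Let $B\subseteq V$ be an open ball around $0$ such that $\mu+B$ consists of distributions. For $g\in B$ and subspaces $W\subseteq V$ put
\[
 \phi(g):=\tfrac12\big(\Phi(\mu+g)+\Phi(\mu-g)\big)-\Phi(\mu),\qquad
 S(W):=\spn\phi(W\cap B),\qquad d(W):=\dim S(W).
\]

\emph{Step 1.} We show that, for finitely many $g_j\in B$ and $t_j>0$,
\begin{align}\label{Rigid}
 W\text{ isotropic and }\sum_jt_j\phi(g_j)\in S(W)\quad\Longrightarrow\quad g_j\in W\text{ for all }j.
\end{align}
Suppose that $g_1\notin W$. By non-degeneracy there is $c\in B$ such that $\omega(c,\cdot)$ vanishes on $W$ and $\omega(c,g_1)\ne0$. Expand the sum in \eqref{Rigid} in terms of $\phi(W\cap B)$, move the negative terms to the other side, and add $\phi(c)$. This gives
\begin{align}\label{Two}
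 \phi(c)+\sum_is_i\phi(w_i)=\phi(c)+\sum_jt_j\phi(g_j)+\sum_is_i'\phi(w_i')
\end{align}
with $s_i,s_i'>0$ and $w_i,w_i'\in W\cap B$.

To a positive combination $\sum_i\tau_i\phi(x_i)$ and a small $\varepsilon>0$ we attach a model: the law of $K_\XX$ puts mass $\varepsilon\tau_i/2$ on each of $\mu\pm x_i$ and the remaining mass on $\mu$. Then $\E K_\XX=\mu$ and $\E\,\Phi(K_\XX)=\Phi(\mu)+\varepsilon\sum_i\tau_i\phi(x_i)$. With a common $\varepsilon$, the two sides of \eqref{Two} yield models with the same value of $\E\,\Phi(K_\XX)$. The left one is comparable, since $W+\R c$ is isotropic. The right one is not, since $\omega(c,g_1)\neq0$. This contradiction proves \eqref{Rigid}.

\emph{Step 2.} Let $W_0\subsetneq W'$ be subspaces of $V$. Let $R_\theta:W_0\to W'$, $\theta\in\R^q$, be injective linear maps depending continuously on $\theta$, with $R_0$ the inclusion. Assume that the images $W_\theta:=R_\theta W_0$ are isotropic and pairwise distinct. We show that
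\begin{align}\label{Count}
 d(W')\ge d(W_0)+q+1.
\end{align}
Choose $g_1,\dots,g_d\in W_0\cap B$ such that the $\phi(g_i)$ form a basis of $S(W_0)$. Applying \eqref{Rigid} to $W=\spn(g_1,\dots,g_d)$ and to each single $g\in W_0\cap B$ shows that the $g_i$ span $W_0$. Choose also a basis $(c_j)$ of $W'$ inside $B$ and put $x:=\sum_j\phi(c_j)$.

For $\theta$ in an open neighborhood $\Theta$ of $0$, the vectors $R_\theta g_i$ lie in $B$ and the $\phi(R_\theta g_i)$ are linearly independent. Consider the continuous map
\[
 \Theta\times(0,\infty)^d\times\R\to S(W'),\qquad(\theta,t,s)\mapsto\sum_{i=1}^dt_i\,\phi(R_\theta g_i)+s\,x.
\]
If $(\theta,t,s)$ and $(\theta',t',s')$ have the same image and $s\ge s'$, then
\[
 \sum_it_i\,\phi(R_\theta g_i)+(s-s')\,x\in S(W_{\theta'}).
\]
If $s>s'$, then \eqref{Rigid} gives $W'\subseteq W_{\theta'}$, which is impossible for dimension reasons. So $s=s'$, and \eqref{Rigid} gives $W_\theta\subseteq W_{\theta'}$. These spaces have equal dimension, hence $\theta=\theta'$, and then $t=t'$ by linear independence. The map is thus injective, and \eqref{Count} follows from invariance of domain.

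\emph{Step 3.} Let $L_j:=\spn(e_1,\dots,e_j)$, with $L_0=\{0\}$. For $0\le j<n$, apply \eqref{Count} to $L_j\subsetneq L_{j+1}$ with $R_\theta e_i:=e_i+\theta_ie_{j+1}$ and $q=j$. Summing over $j$ gives $d(L_n)\ge n(n+1)/2$.

Finally, apply \eqref{Count} to $L_n\subsetneq V$ with $R_\theta e_i:=e_i+\sum_j\theta_{ij}f_j$, where $\theta$ runs through the symmetric $n\times n$ matrices. The images are distinct, and they are isotropic because $\omega(R_\theta e_i,R_\theta e_j)=\theta_{ji}-\theta_{ij}=0$. Here $q=n(n+1)/2$, so $m\ge d(V)\ge n(n+1)+1$.
\end{proof}

The minimal numbers are thus $1,3,7,13$ for responses with $3,5,7,9$ values, and the same for $2,4,6,8$ values. We spell out the first case in which one moment fails.

\begin{example}[Four categories require three moments]\label{Ex:Four}
Let $Y$ take the values $1,2,3,4$. Put $a:=\one_{\{1,2\}}$, $b:=\one_{\{2,3\}}$ and $\varrho(y):=F(y-)+F(y)-1$. For signed measures $g,g'$ of total mass $0$, direct calculation gives
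\begin{align}\label{Four}
 \omega(g,g')=\int a\de g\int b\de g'-\int b\de g\int a\de g'.
\end{align}
So \eqref{Normal} holds with $a_0=1$, $b_0=\varrho$ and $z=(a-\E a(Y))+\mathrm i\,(b-\E b(Y))$. Write $\gamma_{ab}:=\operatorname{Cov}(a(Y),b(Y'))$, and similarly for other pairs. Then $Y$ is stochastically comparable relative to $\XX$ if and only if
\[
 \gamma_{\varrho\varrho}+\gamma_{aa}+\gamma_{bb}=\sqrt{(\gamma_{aa}-\gamma_{bb})^2+4\gamma_{ab}^2}\,.
\]
The three moments are the left-hand side, $\gamma_{aa}-\gamma_{bb}$ and $\gamma_{ab}$.
\end{example}

We now drop the assumption that $Y$ has finitely many values.

\begin{corollary}[Responses with infinite support]
Suppose that $\mu$ has infinite support and that $\XX$ has no atoms. Then no finite family of mean functionals whose integrands $\Phi$ are continuous in total variation decides stochastic comparability.
\end{corollary}

\begin{proof}
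For any $N$, split $\R$ into $N$ consecutive intervals of positive mass, and let $\mu_1,\dots,\mu_N$ be the normalized restrictions of $\mu$. Since $\omega(\mu_i,\mu_j)=\sgn(j-i)$, the map $x\mapsto\sum_ix_i\mu_i$ preserves $\omega$. Composing with it turns a deciding family for $\mu$ into a continuous deciding family of the same size for a response with $N$ values. For large $N$ this contradicts Theorem \ref{Thm:Lower}.
\end{proof}

For a continuous response, continuity of the functionals can be dropped, and we can bound from below how much separation they miss. We do not claim that the order $1/m$ in the next theorem is optimal. Its proof uses the standard vertex argument of discrepancy theory.

\begin{theorem}[Separation missed by $m$ functionals]\label{Thm:Gap}
Suppose that $F$ is continuous and that $\XX$ has no atoms. For any $m\ge1$ mean functionals there are two models on which all of them agree, one with $\Lambda(Y|\XX)=0$ and one with $\Lambda(Y|\XX)\ge1/(256m)$.
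\end{theorem}

\begin{proof}
The quantile function of $\mu$ is strictly increasing on $(0,1)$ and so preserves $\omega$. We may thus assume that $\mu$ is uniform on $(0,1)$. Split $(0,1/2)$ into $2m$ intervals $I_i$ with centers $c_i$ and common length $2\ell$. For $x\in(-1,1)$ and $s\in(0,1)$ define
\begin{align*}
 \alpha_{i,x}&:=\tfrac12\big(\delta_{c_i+\ell x}+\delta_{1-c_i-\ell x}\big),\\
 \beta_{i,s}&:=\tfrac14\big(\delta_{c_i-\ell s}+\delta_{c_i+\ell s}+\delta_{1-c_i-\ell(1-s)}+\delta_{1-c_i+\ell(1-s)}\big).
\end{align*}
Let $x$ and $s$ be independent and uniform. Both families then average to the uniform law on $I_i\cup(1-I_i)$.

Two of these laws with different indices $i$ have $\omega=0$, since the outer one has half of its mass on each side of the inner one. By symmetry, $\omega(\alpha_{i,x},\alpha_{i,x'})=0=\omega(\beta_{i,s},\beta_{i,s'})$. Finally, almost surely,
\[
 \omega(\alpha_{i,x},\beta_{i,s})=\tfrac14\sgn(x)\big(\one_{\{|x|>1-s\}}-\one_{\{|x|>s\}}\big),
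\]
which has mean square $\E|1-2s|/16=1/32$.

For $w\in[0,1]^{2m}$, consider the model that picks $i$ uniformly and then sets $K_\XX=\alpha_{i,x}$ with probability $w_i$ and $K_\XX=\beta_{i,s}$ otherwise. It satisfies
\begin{align}\label{Gap}
 \Lambda(Y|\XX)=\frac1{4m^2}\sum_{i=1}^{2m}\frac{2w_i(1-w_i)}{32}.
\end{align}
Collect the functionals in a map $\Phi$ with values in $\R^m$, and put $v_i:=\E\,\Phi(\alpha_{i,x})-\E\,\Phi(\beta_{i,s})$. Let $t$ be a vertex of the polytope $\{t\in[-1,1]^{2m}:\sum_it_iv_i=0\}$. The vectors $v_i$ with $|t_i|<1$ are linearly independent, so $|t_i|=1$ for at least $m$ indices. The choices $w_i=\one_{\{t_i>0\}}$ and $w_i=\one_{\{t_i>0\}}-t_i/2$ give the same value of $\E\,\Phi(K_\XX)$. By \eqref{Gap}, the first has $\Lambda=0$ and the second has $\Lambda\ge1/(256m)$.
\end{proof}

\section{Scalar statistics deciding stochastic comparability}\label{Sec:Scalar}

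The law of a single statistic carries infinitely many moments. Section \ref{Sec:Moments} therefore does not exclude a reduction to dimension $1$. Theorem \ref{Thm:Smooth} below excludes it for smooth statistics.

We call a function on an open set $O\subseteq\R^k$ \emph{piecewise $C^1$} if $O$ is a countable union of closed sets, on each of which the function agrees with a $C^1$ function on $\R^k$. Examples are all $C^1$ functions on $O$, maxima, absolute differences, order statistics and indicators of ties. The class is stable under affine substitutions.

Vitushkin and Henkin \cite{VH} proved that, for fixed $C^1$ functions $q_1,\dots,q_M$ on a square, the sums $\sum_jf_j(q_j)$ with continuous $f_j$ are nowhere dense among the continuous functions. By duality, some nonzero signed measure has image zero under every $q_j$. So smooth statistics lose information about a general bivariate law. We need more than this: the two indistinguishable laws must come from models, and exactly one of these must be comparable. For this purpose we construct such a signed measure with a bounded density whose sign has product form. Step 4 below uses compactness of conditional expectations, as in the analysis of additive models by Breiman and Friedman \cite{BF}.

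\begin{lemma}[An annihilator with product signs]\label{Lem}
Let $q_1,\dots,q_M$ be piecewise $C^1$ on a nonempty open set $O\subseteq\R^2$. Then there are a closed square $I\times J\subseteq O$, $C^1$ functions $C_I$ on $I$ and $C_J$ on $J$, and a bounded Borel function $D$ on $I\times J$, not almost everywhere zero, such that:
\begin{enumerate}
\item[(a)] $\iint f(q_j(u,v))\,D(u,v)\de u\de v=0$ for all $j$ and all bounded Borel functions $f$;
\item[(b)] wherever $D(u,v)\ne0$, we have $C_I(u),C_J(v)\in\{-1,1\}$ and $\sgn D(u,v)=C_I(u)\,C_J(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: transversality.} Enlarge the list so that $q_1=u$ and $q_2=v$. We shrink $O$ finitely many times. By Baire's theorem we may assume that all $q_j$ are $C^1$. We may also assume that each $q_j$ is either constant, in which case we discard it, or has a nowhere vanishing gradient.

Now consider a pair $i<j$. If the Jacobian determinant of $(q_i,q_j)$ vanishes identically, then $q_j$ is a function of $q_i$ on a smaller open set, and we discard $q_j$. Otherwise $(q_i,q_j)$ is a diffeomorphism on a smaller open set. The functions $q_1$ and $q_2$ are never discarded, and (a) for the remaining functions implies (a) for all of them. On a closed square $S=I\times J$ in the final open set, change of variables gives a constant $L_0$ with
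\begin{align}\label{Area}
 \operatorname{area}\big(S\cap\{q_i\in E,\ q_j\in E'\}\big)\le L_0\,\lambda(E)\,\lambda(E')
\end{align}
for all $i\ne j$ and all Borel sets $E,E'$. In particular, the image of area measure on $S$ under each $q_j$ has a density.

\emph{Step 2: removing thin level sets.} Choose $\kappa>0$ with $\kappa\sum_j\lambda(q_j(S))<\operatorname{area}(S)$. Start with $S$ and run through the indices $j$ cyclically, infinitely often. At each turn, let $p_j$ be the density of the image under $q_j$ of area measure on the current set. Put $E:=\{0<p_j<\kappa\}$ and delete $q_j^{-1}(E)$. This removes area at most $\kappa\lambda(E)$.

For fixed $j$, the sets $E$ of different turns are disjoint subsets of $q_j(S)$ up to null sets. Hence the limit set $A$ has positive area. The densities decrease to those belonging to $A$, which therefore take values in $\{0\}\cup[\kappa,\infty)$ almost everywhere.

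In the rest of this proof, probabilities, expectations and norms refer to the uniform distribution on $A$, and $\E_j:=\E(\,\cdot\,|\,q_j)$. By \eqref{Area} and the lower bound $\kappa$, there is a constant $L$ such that, for $i\neq j$, the law of $(q_i,q_j)$ has a density at most $L$ with respect to the product of its marginals. Consequently,
\begin{align}\label{Smooth}
 \|\E_jf\|_\infty\le L\,\|f\|_1\qquad\text{if $f$ is a function of $q_i$ and }i\ne j.
\end{align}

\emph{Step 3: choosing the signs.} Split both $I$ and $J$ into $l$ equal intervals; all limits below are for $l\to\infty$. Give these intervals independent fair signs. This defines step functions $\sigma_I$ and $\sigma_J$, and we put $g(u,v):=\sigma_I(u)\sigma_J(v)$.

The average of $\|\E_jg\|_2^2$ over the signs is $\E\sum_Q(\E_j\one_Q)^2$, where $Q$ runs through the $l^2$ cells. Each cell lies in a vertical and in a horizontal strip of probability $O(1/l)$. At least one of the two strips is an event determined by some $q_i$ with $i\ne j$. Thus \eqref{Smooth} gives $\E_j\one_Q=O(1/l)$ uniformly. We can therefore fix signs with $\sum_j\|\E_jg\|_2^2=O(1/l)$.

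Let $B_j:=\{|\E_jg|>l^{-1/4}\}$. Add to $B_1$ the points whose first coordinate is within $l^{-2}$ of a division point of $I$, and enlarge $B_2$ in the same way using $J$. Outside these neighborhoods, $\sigma_I$ and $\sigma_J$ agree with $C^1$ functions $C_I$ and $C_J$. Each event $B_j$ is determined by $q_j$, and $\PP(B_j)\to0$.

Let $\chi$ be the indicator of $A\setminus\bigcup_jB_j$. It vanishes on $B_j$, while off $B_j$ we have $\E_j(1-\chi)\le L\sum_{i\ne j}\PP(B_i)$ by \eqref{Smooth}. Hence
\begin{align}\label{Small}
 \|\E_j\chi+\one_{B_j}-1\|_\infty\to0,\qquad\|\E_j(\chi g)\|_\infty\to0.
\end{align}
So $\chi g$ nearly satisfies (a). It remains to correct it without changing its sign.

\emph{Step 4: a uniform spectral gap.} Let $H$ be the Hilbert space of tuples $f=(f_j)_j$, where $f_j$ is a square integrable function of $q_j$. Define self-adjoint operators on $H$ by
\[
 (Gf)_j:=\E_j\sum_if_i,\qquad(G_lf)_j:=\E_j\Big(\chi\sum_if_i\Big)+\one_{B_j}f_j.
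\]
Their quadratic forms are
\begin{align}\label{Forms}
 \langle Gf,f\rangle=\Big\|\sum_if_i\Big\|_2^2,\qquad
 \langle G_lf,f\rangle=\Big\|\chi\sum_if_i\Big\|_2^2+\sum_j\|\one_{B_j}f_j\|_2^2.
\end{align}
The diagonal blocks of $G$ are identities. The other blocks are integral operators with kernels bounded by $L$, so they are compact. Hence $\ker G$ has finite dimension, and $G\ge2\gamma$ on $(\ker G)^\perp$ for some $\gamma>0$.

Moreover, $\|G-G_l\|\to0$. For the diagonal blocks this is \eqref{Small}. An off-diagonal block of $G-G_l$ has a kernel with values in $[0,L]$ and integral $\PP(\chi=0)$, so its squared Hilbert--Schmidt norm is at most $L\,\PP(\chi=0)$.

For large $l$ we thus have $\langle G_lf,f\rangle\ge\gamma\|f\|^2$ on $(\ker G)^\perp$. So the spectral subspace of $G_l$ for $[0,\gamma)$ has dimension at most $\dim\ker G$. On the other hand, by \eqref{Forms}, the map $f\mapsto((1-\one_{B_j})f_j)_j$ sends $\ker G$ into $\ker G_l$. It converges to the identity on this finite-dimensional space, so it is injective for large $l$. Therefore $\ker G_l$ fills the whole spectral subspace, and $G_l$ has no spectrum in $(0,\gamma)$.

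\emph{Step 5: the correction.} Put $y:=(\E_j(\chi g))_j\in H$. Since $\langle y,f\rangle=\E(g\chi\sum_if_i)$, equation \eqref{Forms} shows that $y$ is orthogonal to $\ker G_l$. By Step 4 there is $f$ with $G_lf=y$ and $\|f\|\le\|y\|/\gamma\to0$. The $j$th component of this equation reads
\[
 (\E_j\chi+\one_{B_j})\,f_j=\E_j(\chi g)-\sum_{i\ne j}\E_j(\chi f_i).
\]
It shows that $f_j=0$ on $B_j$. Since $|\E_j(\chi f_i)|\le\E_j|f_i|$, it also shows, by \eqref{Smooth} and \eqref{Small}, that $\|f_j\|_\infty\to0$.

Fix $l$ so large that $\PP(\chi=1)>0$ and $\sum_j\|f_j\|_\infty<1$, and choose Borel versions of the $f_j$ that obey their bounds everywhere. Set $D:=\chi\,(g-\sum_if_i)$ on $A$ and $D:=0$ elsewhere. Then $\E_jD=\one_{B_j}f_j=0$, which is (a). Also $\sgn D=\chi g$ on $A$, which gives (b).
\end{proof}

\begin{theorem}[No smooth reduction to dimension one]\label{Thm:Smooth}
Suppose that $F$ is continuous and that $\XX$ has no atoms. Let $k,m\ge1$, and let $h_1,\dots,h_m:(0,1)^k\to\R$ be piecewise $C^1$. Then there are two models such that:
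\begin{enumerate}
\item[(a)] for each $j$, the statistic $h_j(F(Y^{(1)}),\dots,F(Y^{(k)}))$ has the same law in both;
\item[(b)] $Y$ is stochastically comparable relative to $\XX$ in the first model and not in the second.
\end{enumerate}
\end{theorem}

\begin{proof}
By the quantile transform we may assume that $\mu$ is uniform on $(0,1)$. For $(u,v)$ in $O:=\{0<u<v<1/2\}$ put
\[
 \nu_{u,v}:=\tfrac14\big(\delta_u+\delta_v+\delta_{1-v}+\delta_{1-u}\big).
\]
Under $\nu_{u,v}^{\otimes k}$, the law of $h_j$ is the average of the $4^k$ point masses at $h_j(x_1,\dots,x_k)$, where each $x_i$ is one of $u,v,1-v,1-u$. These $m4^k$ expressions are piecewise $C^1$ functions of $(u,v)$. Apply Lemma \ref{Lem} to them together with $u$ and $v$, and let $D^+$ and $D^-$ be the positive and negative parts of $D$. By part (a) of the lemma,
\[
 \eta:=\iint\nu_{u,v}\,D^+(u,v)\de u\de v=\iint\nu_{u,v}\,D^-(u,v)\de u\de v.
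\]
This measure has a bounded density, is symmetric about $1/2$, and has total mass $w>0$.

The intervals $I$ and $J$ are disjoint compact subsets of $(0,1/2)$. We can therefore extend $C_I$ and $C_J$ to a single $C^1$ function $C$ on $[0,1]$ with $C(0)=0$, $C(1-t)=C(t)$ and $\int C\de\mu=0$. The signed measure $c$ with density $C'$ has total mass $0$ and satisfies
\begin{align}\label{Witness}
 \omega(c,\nu)=2\int C\de\nu\quad\text{for every distribution $\nu$ on }(0,1).
\end{align}
In particular, $\omega(c,\nu_{u,v})=C(u)+C(v)$. By part (b) of the lemma, this number is $0$ where $D<0$ and $\pm2$ where $D>0$. The representation of $\eta$ through $D^-$ now gives $\omega(c,\eta)=0$.

Choose $\varepsilon>0$ so small that $\varepsilon w<1/2$ and that $\mu\pm\varepsilon c$ and $\rho:=(\mu/2-\varepsilon\eta)/(1/2-\varepsilon w)$ are distributions. In the first model, let
\[
 K_\XX=\begin{cases}
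 \mu+\varepsilon c\ \text{ or }\ \mu-\varepsilon c&\text{with probability $1/4$ each},\\
 \rho&\text{with probability }1/2-\varepsilon w,\\
 \nu_{u,v}&\text{with probability }\varepsilon D^-(u,v)\de u\de v.
 \end{cases}
\]
In the second model, replace $D^-$ by $D^+$. Both satisfy $\E K_\XX=\mu$, and claim (a) follows from part (a) of the lemma.

The form $\omega$ vanishes on any two distributions that are symmetric about $1/2$. In the first model, $\mu$, $\rho$ and all laws $\nu_{u,v}$ that occur are symmetric, and $\omega(c,\cdot)$ vanishes on each of them. So $\omega$ vanishes on the span of these measures and $c$, and the first model is comparable. In the second model, $|\omega(\mu+\varepsilon c,\nu_{u,v})|=2\varepsilon$ wherever $D>0$, and such pairs occur with positive probability. This proves (b).
\end{proof}

The smoothness assumption in Theorem \ref{Thm:Smooth} cannot be replaced by Lipschitz continuity. This follows directly from Kolmogorov's superposition theorem \cite{Kolmogorov} in the form due to Fridman \cite{Fridman}: there are five Lipschitz functions $h_j(u,v)=\varphi_j(u)+\psi_j(v)$ on $[0,1]^2$ such that every continuous function on $[0,1]^2$ equals $\sum_{j=1}^5f_j(h_j)$ for suitable continuous $f_j$.

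\begin{corollary}[Five Lipschitz statistics suffice]\label{Cor:Lip}
If $F$ is continuous, then the individual laws of the five statistics $h_j(F(Y),F(Y'))$ decide stochastic comparability.
\end{corollary}

\begin{proof}
These laws determine the expectation of every continuous function of $(F(Y),F(Y'))$. Together with $\mu$ they thus determine the law of $(Y,Y')$, which decides stochastic comparability by \cite[Corollary 2.3]{FL}.
\end{proof}

The models in Theorem \ref{Thm:Smooth} are not explicit. For the statistic studied in \cite{Limbach}, a pair can be written down directly.

\begin{example}[The law of $F(Y)-F(Y')$ does not decide stochastic comparability]
Let $\XX$ have no atoms and let $\mu$ be uniform on $(0,1)$. Let $g$ take the values $\frac12,-1,\frac12,0$ on the four quarters of $(0,1)$, and let its translate $\tilde g$ take the values $0,\frac12,-1,\frac12$. In the first model, $K_\XX$ has density $1\pm g$ with probability $1/2$ each. In the second, it has density $1\pm g$ or $1\pm\tilde g$ with probability $1/4$ each. The Markov products have the densities
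\[
 1+g(u)g(v)\qquad\text{and}\qquad1+\tfrac12\,g(u)g(v)+\tfrac12\,\tilde g(u)\tilde g(v).
\]
Since $\tilde g$ is a translate of $g$, the difference $Y-Y'$ has the same law in both models. Regarding $g$ and $\tilde g$ as signed measures, we have $\omega(\mu,g)=\omega(\mu,\tilde g)=0$. Applying \eqref{Four} to the masses of the quarters gives $\omega(g,\tilde g)=1/32$. Hence $\Lambda(Y|\XX)=0$ in the first model and $\Lambda(Y|\XX)=1/2048$ in the second.
\end{example}

\end{document}
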